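# A Vertex-Cover-Based Approach to the Complexity of Separation in the Close-Enough Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Behdani and Smith (2014) tighten their discretized model of the Close-Enough Traveling Salesman Problem (CETSP) with two families of inequalities. They prove that, for general neighborhood sets and cells, both separation problems are strongly NP-complete. We give a shorter proof that treats the two problems together. It reduces from vertex cover, uses a single auxiliary cell, and replaces the gadget for the second family by the fact that a graph with a triangle is not bipartite. It also shows that both problems remain hard when each target is covered by at most three cells. An appendix gives a direct proof of the same authors' bounds on the optimal tour length, with a boundary assumption that is needed in one case.

*Key words:* Close-Enough Traveling Salesman Problem; Cutting Planes; Separation; Computational Complexity; Vertex Cover.

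---

## 1. Introduction

The Traveling Salesman Problem asks for a shortest closed route through a given set of locations. In the Close-Enough Traveling Salesman Problem (CETSP), each location comes with a compact *neighborhood set*, and the route only has to touch each of these sets. The problem arises, for instance, when utility meters are read by radio from a passing vehicle.

Arkin and Hassin (1994) give approximation algorithms for several neighborhood shapes, and Gulczynski et al. (2006) study heuristics for discs. Behdani and Smith (2014) cover the neighborhood boundaries with cells. They bound the optimal tour length by solving a Covering Tour Problem (Gendreau et al., 1997) over these cells, and they strengthen this model with two families of inequalities. Their Theorem 1, which is the subject of this paper, states that the associated separation problems, SP1 and SP2, are strongly NP-complete.

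The only proof of that theorem known to us is the original one, which uses two reductions from exact cover by 3-sets. Given $p$ sets, the reduction for SP1 adds one cell and $p$ targets. The reduction for SP2 adds three cells and $p+1$ targets, and its verification is left to the reader by analogy. Each uses its own perturbation parameter.

Related questions arise in group testing, where one asks whether two small subfamilies of a set family have the same union, or whether one member is covered by a few others. Du and Ko (1987) and Cheng et al. (2009) prove hardness results for such recognition problems. The closest construction we know is that of Galesi and Ranjbar (2021, Theorem 6.3), who add to a hitting set instance one element that meets every edge. In their problem, the input names the element to be dominated. In SP1 and SP2 it does not, so the work lies in forcing every solution to use the added element.

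Our contribution is the observation that SP2 needs no gadget for this purpose. When the cells are the vertices of a connected graph and the targets are its edges, a solution avoiding the added cell is a 2-coloring of the graph. For SP1 we keep Behdani and Smith's device of giving each original cell a private target. We also follow them in using a constant fractional vector to limit the size of a solution. One argument then settles both problems, and its only outside ingredient is the NP-completeness of vertex cover.

Section 2 states the problems, Section 3 proves the theorem, and Section 4 concludes. The Appendix, which is independent of Section 3, treats the bounds on the tour length.

## 2. Preliminaries

We fix notation in Section 2.1 and define the separation problems in Section 2.2.

### 2.1 Definitions and Notation

Let $M$ be a finite set of targets in the plane. Each target $m$ lies in a compact neighborhood set $S_m$ that does not contain the depot $p_0$. A *CETSP-partitioning* consists of $C_0=\{p_0\}$ and nonempty compact *cells* $C_1,\dots,C_n$. These cells must cover the boundary of every $S_m$, and $conv(C_i\cap C_j)$ must have empty interior for $i\ne j$.

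We identify cells with their indices. The *covering set* of cell $i$ is $V_i=\{m\in M: C_i\cap S_m\neq\emptyset\}$. For a set $A$ of cells, let $V(A)=\bigcup_{i\in A}V_i$.

Any sets $V_1,\dots,V_n$ with union $M$ can occur as covering sets. To see this, number the targets $1,\dots,|M|$ and take

$$p_0=(0,0),\qquad C_i=[1,|M|]\times\{i\},\qquad S_m=\{(m,i): m\in V_i\},$$

placing target $m$ at any point of $S_m$. A reduction therefore only has to specify the covering sets.

### 2.2 Separation Problems

**Definition 1.** For $r\in\{1,2\}$, an *$r$-pair* consists of disjoint sets $C^1,C^2\subseteq\{1,\dots,n\}$, each having at least $r$ elements, such that

- $V(C^1)\subseteq V(C^2)$ if $r=1$, and
- $V(C^1)=V(C^2)$ if $r=2$.

Given the covering sets and a rational vector $\bar{\mathbf y}\in[0,1]^n$, problem SP$r$ asks whether some $r$-pair satisfies

$$\sum_{i\in C^1\cup C^2}\bar y_i>|C^1|+|C^2|-r. \tag{1}$$

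Here $\bar y_i$ is the value of the variable $y_i$ that indicates whether cell $i$ is visited. As in the original proof, the depot belongs to neither set. (Since $y_0=1$, allowing $C^1=\{0\}$ would yield the invalid cuts $y_i\le 0$.)

## 3. Complexity of Cutting-Plane Generation

The vertex cover problem asks whether a graph $G=(W,E)$ has a set of at most $k$ vertices that meets every edge. It is NP-complete (Karp, 1972).

We may assume that $G$ is connected, that it contains a triangle, and that $2\le k<|W|$. Indeed, an instance is trivial unless $|E|\ge2$ and $1\le k<|W|$. In that case, add a vertex adjacent to all others and increase $k$ by one. The maximum size of an independent set is unchanged, so the minimum size of a vertex cover also increases by one.

**Theorem 1.** *Problems SP1 and SP2 are strongly NP-complete, even when every target is covered by at most three cells.*

**Proof.** Both problems are in NP, with the pair $(C^1,C^2)$ as a certificate. Fix $r\in\{1,2\}$ and let $(G,k)$ be as above. The cells are the vertices of $G$ and one more cell $*$. Each edge $vw$ is a target, covered by exactly $v$, $w$, and $*$. If $r=1$, each vertex also receives a private target that no other cell covers. Set

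$$\bar y_i=1-\frac{r}{k+r+1}\qquad\text{for every cell } i.$$

The instance is built in polynomial time, and all of its numbers are polynomially bounded. Condition (1) becomes $r(|C^1|+|C^2|)/(k+r+1)<r$, that is,

$$|C^1|+|C^2|\le k+r. \tag{2}$$

We show that $G$ has a vertex cover of size at most $k$ if and only if some $r$-pair satisfies (2).

$\Longrightarrow$ Extend the cover to a set $C^2$ of exactly $k$ vertices. If $r=1$, take $C^1=\{*\}$, so that $V(C^1)=E\subseteq V(C^2)$. If $r=2$, take $C^1=\{*,v\}$ for any vertex $v\notin C^2$, so that $V(C^1)=E=V(C^2)$. In both cases we have an $r$-pair with $k+r$ cells.

$\Longleftarrow$ Consider any $r$-pair. We claim that $*\in C^1$, possibly after exchanging the two sets when $r=2$.

- If $r=1$, no vertex lies in $C^1$, because $C^2$ could not cover its private target. Hence $C^1=\{*\}$.
- If $r=2$, suppose that $*$ lies in neither set. An edge with one end in either set must also be covered by the other set, which therefore contains its other end. Since $G$ is connected, $C^1$ and $C^2$ form a bipartition of $G$. This is impossible because $G$ has a triangle.

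Thus $C^2\subseteq W$ and $E=V_*\subseteq V(C^2)$, so $C^2$ is a vertex cover. If the pair satisfies (2), then $|C^1|\ge r$ gives $|C^2|\le k$. $\square$

**Remark 1.** The full inequalities of Behdani and Smith are

$$\sum_{i\in C^1\cup C^2}y_i\le\min\{|C^1|+|C^2|-r,\ |V(C^2)|\}.$$

Definition 1 follows their statement of SP1 in testing only the first term of the minimum. Theorem 1 also holds if both terms are tested. After the preprocessing above we have $|E|\ge|W|+1$. Every $r$-pair then has $|V(C^2)|\ge|E|\ge|W|+1\ge\sum_i\bar y_i$, so the second term is never violated.

## 4. Conclusions and Future Research

Both separation problems contain vertex cover once a single cell is added. Private targets force the use of that cell in SP1, and a triangle forces it in SP2. Like the original theorem, Theorem 1 concerns general neighborhood sets and cells. It would be useful to determine the complexity of separation when the neighborhoods are equal discs and the cells are arcs or rectangles.

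## Appendix: Bounds on the Optimal Tour Length

We prove Proposition 3 of Behdani and Smith (2014). We keep their plan of shortcutting a tour for the lower bound and patching inside cells for the upper bound. However, we do not need their structural Propositions 1 and 2, and we supply the rectangle cases whose details they omit.

Let $l_{ij}$ be the distance between $C_i$ and $C_j$. Let $z_{LB1}$ be the least $l$-length of a cycle through $C_0$ and distinct other cells that together cover $M$. Let $I$ be the set of these other cells in an optimal cycle. When all neighborhoods are discs centered at their targets, the cells need only cover the boundary points lying in $D=conv(M\cup\{p_0\})$.

Consider a cell $i$ with $N=|V_i|\ge1$. If it is an arc of radius $\rho$ and angle $\alpha<\pi$ on the boundary of a disc neighborhood, put $g(j)=2j\rho\sin(\alpha/(2j))$ and

$$h_i=\begin{cases}N g(1)& \text{if } N\le2,\\ g(2)+g(N-1)&\text{if } N\ge3.\end{cases}$$

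If it is a rectangle with sides $w_1,w_2$ and diagonal $d$, put

$$h_i=\begin{cases}2d&\text{if } N=1,\\ w_1+w_2+d&\text{if } N=2,\\ 2(w_1+w_2)&\text{if } N=3,\\ 2(w_1+w_2)+d&\text{if } N\ge4.\end{cases}$$

**Proposition 1.** *Suppose that the cells are arcs or rectangles as above, and that any neighborhood meeting a rectangle with $N\ge4$ meets its boundary. Then the optimal CETSP tour length $l^*$ satisfies*

$$z_{LB1}\le l^*\le z_{LB1}+\sum_{i\in I}h_i.$$

**Proof.** Take any feasible tour. In the case of discs, first replace it by its nearest-point projection onto $D$. This map fixes the depot and the centers and does not increase distances, so the new tour is feasible and no longer. The first point at which the tour meets $S_m$ is on the boundary of $S_m$, and hence in a cell covering $m$. Choose such a cell for each $m$, keep one of these points per chosen cell, and shortcut the tour through the kept points. This gives the lower bound.

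For the upper bound, join consecutive cells of the optimal cycle by shortest segments. In each cell $i\in I$, we must connect the entry point $p$ to the exit point $p'$ by a path of length at most $h_i$ that meets $S_m$ for all $m\in V_i$. Choose a *witness* in $C_i\cap S_m$ for each such $m$.

*Case 1: arcs.* The point $p$ already lies in the arc's own disc, so $N-1$ witnesses suffice. Orient the arc so that $p$ is not after $p'$. Go from $p$ through the witnesses in arc order, and then to $p'$. This path has $N$ chords, each of length at most $g(1)$, which settles $N\le2$.

Now let $N\ge3$. Only the first and last chords can run backward. Let one group consist of the backward chords, or of the first chord if none is backward, and let the other group consist of the rest. The groups have at most $2$ and $N-1$ chords, respectively. Within each group the chords span nonoverlapping subarcs. By concavity and monotonicity of the sine on $[0,\pi/2]$, at most $j$ such chords have total length at most $g(j)$. The bound follows.

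*Case 2: rectangles with $N\le3$.* Any $N+1$ points of the rectangle lie on a closed tour of length at most $h_i$:

- For $N=1$ this is immediate.
- For $N=2$, the perimeter of a triangle is convex in each vertex, so it is maximized at corners of the rectangle.
- For $N=3$, number the points by abscissa. Of the three tours on four points, only $1,3,2,4$ can have horizontal travel exceeding $2w_1$. Likewise, at most one has vertical travel exceeding $2w_2$. Some tour therefore has length at most $2(w_1+w_2)$.

Take such tours $pQp$ and $p'Q'p'$, where $Q$ and $Q'$ are orderings of the witnesses. Their segments can be regrouped into two paths from $p$ to $p'$, each through all the witnesses. If $Q'$ is $Q$ or its reverse, traverse $Q$ once in each direction. Otherwise $N=3$ and, after reversals, $Q=abc$ and $Q'=bac$; use the paths $pabcp'$ and $pcabp'$. The shorter of the two paths has length at most $h_i$.

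*Case 3: rectangles with $N\ge4$.* Write $p=(x,y)$ and $p'=(x',y')$ in $[0,w_1]\times[0,w_2]$. By symmetry, assume $x+x'\le w_1$. Reflection in the left side gives a path from $p$ to $p'$ that touches this side and has length $\sqrt{(x+x')^2+(y-y')^2}\le d$. At the point of contact, insert one circuit of the boundary, which meets all $N$ neighborhoods. $\square$

**Remark 2.** Behdani and Smith assume that no neighborhood is contained in a rectangle. For connected neighborhoods this implies our boundary assumption, but for disconnected ones it does not suffice. Take $p_0=(0,0)$, the cells $[0,1]^2$ and $[2,3]\times[0,1]$, and the $t^2$ neighborhoods $\{q,\,q+(2,0)\}$ with $q\in\{1/t,2/t,\dots,1\}^2$ and $t\ge 6$. These neighborhoods are pairwise at least $1/t$ apart, so $l^*\ge t$, whereas $z_{LB1}+\sum_{i\in I}h_i=4+\sqrt2$.
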